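\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\newcommand{\cS}{{\mathcal S}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Restricted invertibility with a single ordering]{The price of a single column ordering in weighted restricted invertibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $k\le r\le\rank(A)$, Xie's weighted restricted invertibility theorem selects $k$ columns of $A$ and bounds their least singular value from below in terms of the $r$ largest singular values of $A$. The selected set depends on $k$. We determine how much of the estimate is lost when the sets must be the initial segments of one ordering of the columns. For fixed $K>1$ and the range $r\ge Kk$, the worst-case loss in the squared least singular value, over real matrices with $n$ rows, is
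\[
n\exp\Big(-(1+o(1))\sqrt{2\log K\,\log n}\Big).
\]
The lower bound comes from an explicit unweighted matrix in which every choice of the first column is bad for some $k$. The upper bound is an existence proof, based on a fixed point rescaling of the columns and nested determinantal sampling. We also give a deterministic greedy ordering with a weaker guarantee.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Restricted invertibility}
Let $A=[a_1,\ldots,a_m]\in\R^{n\times m}$ have singular values $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, and let $W=\diag(w_1,\ldots,w_m)$ with all $w_i\ne0$. For $\cS\subseteq[m]:=\{1,\ldots,m\}$, let $A_\cS W_\cS$ be the matrix with columns $w_ia_i$, $i\in\cS$. A restricted invertibility theorem provides a set $\cS$ of a given size for which $\sigma_{\min}(A_\cS W_\cS):=\min_{\|x\|=1}\|A_\cS W_\cS x\|$ is large. The first one is due to Bourgain and Tzafriri \cite{BT}.

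Xie \cite[Theorem 1.1]{Xie} proved that whenever $k\le r\le\rank(A)$, some set $\cS$ of size $k$ satisfies
\begin{equation}\label{xie}
\sigma_{\min}(A_\cS W_\cS)^2\ \ge\ \beta_{k,r}(A,W):=\frac{(\sqrt r-\sqrt{k-1})^2}{\|W^{-1}\|_F^2}\cdot\frac{r}{\sum_{i=1}^r\sigma_i(A)^{-2}}.
\end{equation}
Through the threshold $r$, this estimate follows the spectrum of $A$ as $k$ runs from $1$ to the rank. The algorithm in \cite{Xie} adds one column at a time, but it uses the final size $k$ already in its first step. We ask how far \eqref{xie} can be strengthened to a statement about one sequence of columns that may be stopped at any $k$.

\subsection{Our contribution}
Given an ordering of $[m]$, write $\cS_k$ for the set of its first $k$ elements. For $K>1$, let $\Lambda_K(n)$ be the infimum of the numbers $\Lambda$ such that, for every $m$, every $A\in\R^{n\times m}$ and every $W$, some ordering satisfies
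\[
\sigma_{\min}(A_{\cS_k}W_{\cS_k})^2\ge\frac{\beta_{k,r}(A,W)}{\Lambda}\qquad\text{for all }k,r\text{ with }Kk\le r\le\rank(A).
\]
If the sets need not be nested, \eqref{xie} allows $\Lambda=1$. Our main result is the following. All logarithms are natural.

\begin{theorem}\label{main}
For every fixed $K>1$, as $n\to\infty$,
\[
\Lambda_K(n)=n\exp\Big(-(1+o(1))\sqrt{2\log K\,\log n}\Big).
\]
\end{theorem}

Thus the loss is $n^{1-o(1)}$ however large the fixed ratio $K$ is, and yet it is smaller than $n$ divided by any power of $\log n$. Theorem \ref{main} follows from the next two theorems by letting $\theta$ tend to $K$.

\subsubsection{A matrix with no good first column}
The lower bound needs no weights, and it uses only one column common to the selected sets.

\begin{theorem}\label{lower}
Fix $1<K<\theta$. For all large $n$ there is a matrix $A\in\R^{n\times m}$ of rank $n$, with $m=O(n\sqrt{\log n})$, with the following property. For every $i\in[m]$ there is a size $k$ with $r:=\lceil Kk\rceil\le n$ such that every set $\cS$ of size $k$ containing $i$ satisfies
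\[
\sigma_{\min}(A_\cS)^2\le C\sqrt{\log n}\ \frac{e^{\sqrt{2\log\theta\log n}}}{n}\ \beta_{k,r}(A,I).
\]
The constants depend only on $K$ and $\theta$.
\end{theorem}

\subsubsection{A matching ordering}
The upper bound also covers the tail estimate of Naor and Youssef \cite{NY}.

\begin{theorem}\label{upper}
Fix $1<\theta<K$, and let $n\ge n_0(K,\theta)$. For every $A\in\R^{n\times m}$ and every invertible diagonal $W$ there is an ordering such that, whenever $Kk\le r\le\rank(A)$,
\[
\sigma_{\min}(A_{\cS_k}W_{\cS_k})^2\ge\frac{e^{\sqrt{2\log\theta\log n}}}{n}\,\max\bigg\{\beta_{k,r}(A,W),\ \frac{\sum_{i\ge r}\sigma_i(A)^2}{\|W^{-1}\|_F^2}\bigg\}.
\]
\end{theorem}

\begin{remark}
Both proofs balance the same two quantities. If $N$ runs through the scales $n,n/K,n/K^2,\ldots$, the critical loss $\Lambda$ satisfies
\[
\prod_N\max\{1,N/\Lambda\}=\Lambda^{1+o(1)}.
\]
For $\Lambda=ne^{-x}$ the logarithm of the left side is about $x^2/(2\log K)$, which explains the exponent in Theorem \ref{main}.
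\end{remark}

\begin{remark}
Letting $K$ tend to $1$ shows that an ordering which serves all pairs $k\le r$ must lose a factor of at least $n\exp(-o(\sqrt{\log n}))$ in the worst case. We prove no upper bound for that full range. Our proof of Theorem \ref{upper} does not give a polynomial time algorithm. The algorithm of Section \ref{sec-alg} loses a factor $O(k^{1+1/(\theta-1)})$ at $r=\lceil Kk\rceil$, for any fixed $1<\theta<K$.
\end{remark}

\subsection{Related work}
The theorem of Bourgain and Tzafriri was extended by Vershynin \cite{Ve} and given a deterministic proof by Spielman and Srivastava \cite{SS}. Youssef \cite{Yo} treated weighted columns. Marcus, Spielman and Srivastava \cite{MSS} sharpened the estimate by interlacing families, the method behind \eqref{xie}. They also discuss its asymptotic sharpness for a single size $k$ and a flat spectrum. Naor and Youssef \cite[Theorem 6]{NY} obtained $\sigma_{\min}(A_\cS)^2\ge c\,\frac{r-k}{rm}\sum_{i\ge r}\sigma_i(A)^2$ for $k<r\le\rank(A)$. In all these results the size is fixed before the columns are chosen.

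The closest work on nested selection concerns other objectives. Shah and Urschel \cite{SU} showed that every invertible matrix has a row ordering with polynomial growth in Gaussian elimination. They build a chain of determinantal samples from the theorems of Lyons \cite{Ly} and Strassen \cite{St}, and we use the same coupling. Grigori and Xue \cite{GX} extend an existing selection by a conditional determinantal process for low-rank approximation. Our extension step is of this kind.

The coupling alone controls the trace of the inverse Gram matrix, and passing from the trace to the least singular value can cost a factor of order $k$. Two further steps lead to Theorem \ref{upper}. We rescale the columns in favor of those that become important at early scales, and we sample in stages so that most early columns stay well separated at every later scale. The rescaling is related in spirit to the leverage score reweighting of \cite{CLM}. We know of no earlier bounds for $\Lambda_K(n)$.

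\subsection{Organization}
Section \ref{sec-pre} collects the probabilistic tools. Section \ref{sec-proof} proves Theorems \ref{lower} and \ref{upper}. Section \ref{sec-alg} gives the greedy algorithm.

\section{Preliminaries}\label{sec-pre}

\subsection{Notations and lemmas}
We write $\|\cdot\|$ for the Euclidean norm and $\lambda_j$ for the $j$-th largest eigenvalue. Fix $B=[b_1,\ldots,b_m]\in\R^{n\times m}$. For $u>0$ put
\[
\|y\|_u^2:=y^T(BB^T+uI)y,\qquad \ell_u(i):=b_i^T(BB^T+uI)^{-1}b_i,
\]
\[
d(u):=\sum_{i=1}^m\ell_u(i)=\sum_{j=1}^n\frac{\lambda_j(BB^T)}{\lambda_j(BB^T)+u}.
\]
The numbers $\ell_u(i)$ are the ridge leverage scores \cite{AM}. They do not decrease when $u$ decreases.

Call $S\subseteq[m]$ \emph{independent} if the vectors $b_i$, $i\in S$, are linearly independent. For such $S$ and $i\in S$ define
\[
\xi_u(i,S):=\min\big\{\|y\|_u^2:\ \langle y,b_i\rangle=1,\ \langle y,b_j\rangle=0\text{ for }j\in S\setminus\{i\}\big\}.
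\]
Set $\xi_u(i,S):=0$ for $i\notin S$. If $\tilde b_j:=(BB^T+uI)^{-1/2}b_j$ and $i\in S$, then $1/\xi_u(i,S)$ is the squared distance from $\tilde b_i$ to the span of the other $\tilde b_j$, $j\in S$.

\begin{lemma}[\cite{Tr}, Theorem 1.1]\label{chernoff}
Let $X_j$ be finitely many independent positive semidefinite matrices of order at most $n$ and norm at most $a$. If $\sum_j\E X_j=\mu I$, then $\sum_jX_j\succeq\frac\mu2I$ with probability at least $1-ne^{-\mu/(8a)}$.
\end{lemma}

The next lemma passes from separation to invertibility. It is a dual form of the usual bound for uniform Nystr\"om sampling \cite{AM,Ba}.

\begin{lemma}\label{thin}
Let $S$ be independent, $n\ge2$ and $u>0$. Let $D$ contain each index independently with probability $\delta>0$. With probability at least $1-1/n$, every $z$ supported on $S\setminus D$ satisfies
\[
\|Bz\|^2\ge\frac{\delta u}{16\log n}\sum_{i\in S}\frac{z_i^2}{\xi_u(i,S)}.
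\]
\end{lemma}
\begin{proof}
Work in the span of $(b_i)_{i\in S}$, and let $(y_i)_{i\in S}$ be the biorthogonal basis. The vector $y_i$ has the least Euclidean norm among the vectors in the definition of $\xi_u(i,S)$. Hence $u\|y_i\|^2\le\xi_u(i,S)$.

Put $Y_i=y_iy_i^T/\|y_i\|^2$, $Y=\sum_{i\in S}Y_i$ and $\lambda=16\log n/\delta$. The matrix $\sum_{i\in S\cap D}Y_i+\delta\lambda I$ has mean $\delta(Y+\lambda I)$. Conjugate it by $(Y+\lambda I)^{-1/2}$ and split its deterministic term into small pieces. Lemma \ref{chernoff} then applies with $a=1/\lambda$ and $\mu=\delta$. So, with probability at least $1-1/n$,
\[
\sum_{i\in S\cap D}Y_i+\delta\lambda I\succeq\frac\delta2(Y+\lambda I).
\]
The vector $v=Bz$ satisfies $\langle v,y_i\rangle=z_i$, which vanishes for $i\in D$. Therefore $\lambda\|v\|^2\ge v^TYv=\sum_{i\in S}z_i^2/\|y_i\|^2$.
\end{proof}

\subsection{Determinantal measures}
Let $L$ be a positive semidefinite matrix of order $m$, with principal submatrices $L_V$. The \emph{$L$-ensemble} is the random set $U\subseteq[m]$ with $\PP(U=V)=\det L_V/\det(I+L)$. Its \emph{kernel} is $L(I+L)^{-1}$. We need two known facts.

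\begin{lemma}[\cite{HKPV}, Theorem 7]\label{size}
The size $|U|$ is distributed as a sum of independent Bernoulli variables whose means are the eigenvalues of the kernel.
\end{lemma}

\begin{lemma}[\cite{Ly}, Theorem 8.1, together with \cite{St}]\label{couple}
Ensembles $U_1,\ldots,U_q$ with commuting kernels $Q_1\preceq\cdots\preceq Q_q$ can be defined on one probability space so that $U_1\subseteq\cdots\subseteq U_q$.
\end{lemma}

\subsection{Extending an independent set}
Fix $0<\delta<1$. Let $T$ be independent, let $\Pi$ be the orthogonal projection onto $E:=\{b_i:i\in T\}^\perp$, and put $G=B^T\Pi B$. The \emph{$u$-extension} of $T$ is the random set $T\cup U$, where $U$ is the $L$-ensemble with
\[
L=(1-\delta)G(\delta G+uI)^{-1}.
\]
Its kernel is $(1-\delta)G(G+uI)^{-1}$. By Lemma \ref{couple}, the $u$-extensions of $T$ for finitely many values of $u$ can be coupled so that they grow as $u$ decreases.

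\begin{lemma}\label{extend}
The $u$-extension $S=T\cup U$ is independent, and $U\cap T=\emptyset$. Moreover, for every $0<u'\le u$ the following hold.
\begin{enumerate}
\item[(a)] If $i\notin T$, then $\E\,\xi_{u'}(i,S)\le1/\delta$. If $i\in T$, then $\E\,\xi_{u'}(i,S)\le(4/\delta)\,\xi_{u'}(i,T)$.
\item[(b)] For $0<\eta\le1/2$,
\[
\E\,\big|\{i\in U:\ \ell_{u'}(i)\,\xi_{u'}(i,S)>1/\eta\}\big|\le\frac{2\eta}{\delta}\,\E|S|.
\]
\item[(c)] We have $\E|U|\le d(u)$, and $|S|$ stochastically dominates a sum of independent Bernoulli variables with means $(1-\delta)\lambda_j(BB^T)/(\lambda_j(BB^T)+u)$, $1\le j\le n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Give $E$ the Hilbert norm $|y|^2:=y^T(\delta BB^T+uI)y/(1-\delta)$. Then
\begin{equation}\label{norms}
|y|^2\ge\delta\|y\|_{u'}^2,
\end{equation}
and $L$ is the Gram matrix of the functionals $y\mapsto\langle y,b_i\rangle$ on this space. Thus $\det L_U>0$ exactly when the vectors $\Pi b_i$, $i\in U$, are linearly independent. This gives the first assertion.

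(a) For $g\in\R^m$, let $v\in E$ minimize $|v|$ subject to $\langle v,b_j\rangle=g_j$ for $j\in U$. Then $|v|^2=g_U^TL_U^{-1}g_U$. We use a known determinantal computation (compare \cite{MDK}). Expand $\det(I+L+gg^T)$ in principal minors of $L+gg^T$, and drop the nonnegative terms for which $L_V$ is singular. This gives
\[
1+\E\,g_U^TL_U^{-1}g_U\le\frac{\det(I+L+gg^T)}{\det(I+L)}\le1+\|g\|^2.
\]
By \eqref{norms}, $\E\|v\|_{u'}^2\le\|g\|^2/\delta$. For $i\notin T$, take $g=e_i$. For $i\in T$, let $y$ attain $\xi_{u'}(i,T)$ and take $g=B^Ty$, so that $\|g\|\le\|y\|_{u'}$. The vector $y-v$ is admissible for $\xi_{u'}(i,S)$, and $\E\|y-v\|_{u'}^2\le(2+2/\delta)\|y\|_{u'}^2$.

(b) Put $\tilde b_j=(BB^T+u'I)^{-1/2}b_j$. Suppose that $\PP(U=V)>0$ and $i\notin T\cup V$. Let $\Delta(i,V)$ be the squared distance from $\tilde b_i$ to $F_V:=\operatorname{span}\{\tilde b_j:j\in T\cup V\}$. A ratio of Gram determinants is a squared distance, so \eqref{norms} yields
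\[
\frac{\PP(U=V\cup\{i\})}{\PP(U=V)}=\max\big\{\langle y,b_i\rangle^2:\ y\in E,\ |y|\le1,\ y\perp b_j\ (j\in V)\big\}\le\frac{\Delta(i,V)}\delta.
\]
The expectation in (b) is therefore at most
\[
\frac\eta\delta\sum_V\PP(U=V)\sum_{i:\ \Delta(i,V)<\eta\ell_{u'}(i)}\ell_{u'}(i).
\]
In the inner sum, $\ell_{u'}(i)=\|\tilde b_i\|^2$ is at most twice the squared norm of the projection of $\tilde b_i$ onto $F_V$. Since $\sum_i\tilde b_i\tilde b_i^T\preceq I$, the inner sum is at most $2\dim F_V=2|T\cup V|$.

(c) The matrix $B^TB-G$ is positive semidefinite of rank $|T|$. Hence $\lambda_{j+|T|}(B^TB)\le\lambda_j(G)\le\lambda_j(B^TB)$, and Lemma \ref{size} gives both claims.
\end{proof}

\section{Proof of Theorems \ref{lower} and \ref{upper}}\label{sec-proof}

We first construct the example. We then build nested sets adapted to the ridge leverage scores of an arbitrary matrix $B$, and apply this to a rescaling of $A$.

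\subsection{The example}
The columns will form $t$ classes. A column of class $1$ is too short for the size $k=1$. A column of class $j+1$ is almost cancelled by the columns of class $j$ that any good set of a certain size must contain.

\begin{proof}[Proof of Theorem \ref{lower}]
Below, $c$ and $C$ denote positive constants depending only on $K$ and $\theta$, and $n$ is large. Put
\[
\nu=\lceil K\rceil,\qquad\alpha=\tfrac12(1/K-1/\theta),\qquad F=\lceil4\nu/\alpha\rceil.
\]
Fix $F$ unit vectors in $\R^\nu$, called \emph{types}, any $\nu$ of which are linearly independent.

Let $t\ge2$ be the least integer with $\theta^{t(t-1)/2}\ge n$. Then $t\le2+\sqrt{2\log n/\log\theta}$. Put $N_0=0$, and for $1\le j\le t$ put
\[
N_j=\lfloor n\theta^{j-t}\rfloor,\qquad \mu_j=\lceil n/N_j\rceil,\qquad g_j=\theta^{(j(j-1)-t(t-1))/2}.
\]
Note that $N_1\to\infty$, $g_1\le1/n$, $g_t=1$ and $g_{j+1}/g_j=\theta^j$.

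Class $j$ consists of the indices $N_{j-1}<h\le N_j$. Assign types $\omega(h)$ as evenly as possible within each class. For $h$ in class $j$ define
\[
v_h=\big(\sqrt{g_j}\,\omega(h),\ n^{-j/2}e_h\big)\in\R^\nu\oplus\R^n,
\]
and let $A$ contain $\mu_j$ copies of $v_h$. Then $A$ has rank $n$ and $m\le2tn$ columns. We may identify its range isometrically with $\R^n$.

\emph{The value of Xie's bound.} For $r\ge Kk$ we have $\beta_{k,r}(A,I)\ge ck\,\sigma_r(A)^2/(tn)$. Class $t$ contains at least $cn$ vectors of each type. Looking at the first $\nu$ coordinates, we get $\sigma_\nu(A)^2\ge cn$, and so
\begin{equation}\label{b0}
\beta_{1,\nu}(A,I)\ge c/t.
\end{equation}
The squared singular values of $A$ are the eigenvalues of the Gram matrix of the $n$ vectors $\sqrt{\mu_j}\,v_h$. This Gram matrix dominates the diagonal matrix with entries $\mu_jn^{-j}$, which decrease with $j$. Hence $\sigma_r(A)^2\ge n^{1-j}/N_j$ for $r\le N_j$. With $k_j=\lfloor N_j/K\rfloor$ and $r_j=\lceil Kk_j\rceil\le N_j$, it follows that
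\begin{equation}\label{bj}
\beta_{k_j,r_j}(A,I)\ge c\,n^{-j}/t.
\end{equation}

\emph{Sets containing a given column.} If column $i$ is in class $1$, take $k=1$. Then $\sigma_{\min}(A_{\{i\}})^2=g_1+1/n\le2/n$.

Now let column $i$ be in class $j+1$, with $j\ge1$, and let $\cS\ni i$ have size $k_j$. We claim that
\begin{equation}\label{claim}
\sigma_{\min}(A_\cS)^2\le C\theta^tn^{-j-1}.
\end{equation}
We may assume that $\cS$ contains no two copies of one vector. If $\cS$ contains more than $\nu$ columns from classes above $j$, some combination of these with a unit coefficient vector vanishes in $\R^\nu$. Its squared norm is at most $n^{-j-1}$, and \eqref{claim} holds.

Otherwise $\cS$ contains at least $k_j-N_{j-1}-\nu\ge\alpha N_j$ columns of class $j$. Each type accounts for at most $2N_j/F$ of them, so the $\nu-1$ most frequent types account for at most $\alpha N_j/2$. Hence there are $\nu$ types $\omega_1,\ldots,\omega_\nu$ that each occur at least $\alpha N_j/(2F)$ times. Let $\bar v_l$ be the average of the columns in $\cS$ of class $j$ and type $\omega_l$. Write the type of column $i$ as $\sum_l\zeta_l\omega_l$, where $|\zeta_l|\le C$. The vector
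\[
a_i-\theta^{j/2}\sum_{l=1}^\nu\zeta_l\bar v_l
\]
vanishes in $\R^\nu$, and its squared norm is at most $n^{-j-1}+C\theta^jn^{-j}/N_j$. Its coefficient vector has norm at least $1$. Since $\theta^j/N_j\le2\theta^t/n$, this proves \eqref{claim}.

By \eqref{b0} and \eqref{bj}, in every case $\sigma_{\min}(A_\cS)^2\le C(t\theta^t/n)\,\beta_{k,r}(A,I)$. The bound on $t$ completes the proof.
\end{proof}

\subsection{Nested sets adapted to leverage scores}
From now on $n$ is large, and
\[
\epsilon=(\log n)^{-2},\qquad\delta=\epsilon^2,\qquad M=\lceil\log\log n\rceil,\qquad\Gamma=(4/\delta)^M,
\]
\[
\eta=\frac{\delta^2}{2(\log n)^{3/2}M^2\Gamma(2n)^{1/M}},\qquad H=\eta^{-2}.
\]
Thus $\Gamma=\exp(O((\log\log n)^2))$ and $H=n^{o(1)}$.

\begin{proposition}\label{chain}
Let $B\in\R^{n\times m}$, let $p$ be a probability vector on $[m]$, and let $q\le(\log n)^{3/2}$. Let $u_1\ge\cdots\ge u_q>0$ and $N_1,\ldots,N_q\in[n]$. Suppose that for every $s$,
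\begin{equation}\label{hyp}
\lambda_{N_s}(BB^T)\ge u_s/\delta\qquad\text{or}\qquad d(u_s)\ge N_s/\delta.
\end{equation}
Then there are independent sets $J_1\subseteq\cdots\subseteq J_q$ and positive numbers $\xi_s(i)$, $i\in J_s$, such that for every $s$:
\begin{enumerate}
\item[(i)] $|J_s|\ge(1-3\epsilon)N_s$;
\item[(ii)] $\ell_{u_s}(i)\,\xi_s(i)\le H$ and $p_i\,\xi_s(i)\le\Gamma/\epsilon$ for all $i\in J_s$;
\item[(iii)] $\displaystyle\|Bz\|^2\ge\frac{\delta u_s}{16\log n}\sum_{i\in J_s}\frac{z_i^2}{\xi_s(i)}$ for all $z$ supported on $J_s$.
\end{enumerate}
\end{proposition}

\begin{proof}
We call $s\in[q]$ a \emph{level}, and write $d_s=d(u_s)$ and $\ell_s=\ell_{u_s}$. The numbers $d_s$ are nondecreasing, and by \eqref{hyp} they lie in $[1/2,n)$. Divide this range into $M$ intervals whose endpoints have ratio $(2n)^{1/M}$. A \emph{stage} is a nonempty set consisting of all levels whose $d_s$ lie in one of these intervals.

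Process the stages in order, starting with $T=\emptyset$. Given the past, let the sets $S_s$, for $s$ in the current stage, be the $u_s$-extensions of $T$, coupled so that they are nested. Then replace $T$ by the last of them. We obtain independent sets $S_1\subseteq\cdots\subseteq S_q$. Put $\xi_s(i)=\xi_{u_s}(i,S_s)$.

The set $S_s$ arises from at most $M$ successive extensions, all with parameters at least $u_s$. By Lemma \ref{extend}(a), each extension changes the expectation $x$ of $\xi_{u_s}(i,\cdot)$ to at most $(4x+1)/\delta$. Together with Lemma \ref{extend}(c), this gives
\begin{equation}\label{means}
\E\,\xi_s(i)\le\Gamma\quad(i\in[m]),\qquad\E|S_s|\le Md_s.
\end{equation}

\emph{Step 1: the sets are large.} Put $Y_s=\max\{N_s,\delta d_s\}$. We claim that
\begin{equation}\label{large}
\PP\big(|S_s|<(1-\epsilon)Y_s\big)\le2\epsilon.
\end{equation}
It suffices to prove this for the Bernoulli sum $Z$ of Lemma \ref{extend}(c), which has mean $(1-\delta)d_s$ and variance at most $d_s$. If $d_s\ge N_s/\delta$, Chebyshev's inequality gives $\PP(Z<\delta d_s)\le4/d_s\le4\delta\le2\epsilon$. Otherwise $Y_s=N_s$, and by \eqref{hyp} each of the first $N_s$ summands of $Z$ vanishes with probability at most $2\delta$. Markov's inequality then gives \eqref{large}.

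\emph{Step 2: few indices are ever poorly separated.} Call $i$ \emph{bad at level $s'$} if $\ell_{s'}(i)\xi_{s'}(i)>H$, and \emph{bad} if it is bad at some level. Fix $s$, and let $e$ be the last level of its stage. We bound the expected number of indices in $S_e$ that are bad at a given level $s'$.

If $s'\le e$, then \eqref{means} and Markov's inequality give the bound $\Gamma d_{s'}/H\le\Gamma\eta d_e$.

Suppose that $s'>e$. Each $i\in S_e$ was added during some stage, whose last level we call $f$, so that $f\le e$. Call $i$ exceptional if $\ell_{s'}(i)\,\xi_{u_{s'}}(i,S_f)>1/\eta$. By Lemma \ref{extend}(b) and \eqref{means}, summed over the stages, the expected number of exceptional indices is at most $2\eta M^2d_e/\delta$. If $i$ is not exceptional, condition on the process up to level $f$ and apply Lemma \ref{extend}(a) to the later extensions leading to $S_{s'}$. The conditional expectation of $\ell_{s'}(i)\xi_{s'}(i)$ is at most $\Gamma/\eta$. So $i$ is bad at level $s'$ with conditional probability at most $\Gamma\eta$. Such indices contribute at most $\Gamma\eta Md_e$ in expectation.

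In both cases the expected number is at most $2M^2\Gamma\eta d_e$. Sum over $s'$, and use $S_s\subseteq S_e$ and $d_e\le(2n)^{1/M}d_s$. By the choice of $\eta$,
\begin{equation}\label{bad}
\E\,|\{i\in S_s:\ i\text{ is bad}\}|\le\delta^2d_s\le\delta Y_s.
\end{equation}

\emph{Step 3: deletion.} Independently of the sets $S_s$, let $D$ contain each index independently with probability $\delta$. For a fixed $s$, consider the following events:
\begin{itemize}
\item $|S_s|\ge(1-\epsilon)Y_s$;
\item at most $\epsilon Y_s$ elements of $S_s$ are bad;
\item $|S_s\cap D|\le\epsilon|S_s|$;
\item $\sum_ip_i\xi_s(i)\le\Gamma/\epsilon$;
\item the conclusion of Lemma \ref{thin} holds for $S_s$ and $u_s$.
\end{itemize}
By \eqref{means}--\eqref{bad}, Markov's inequality and Lemma \ref{thin}, one of them fails with probability at most $5\epsilon+1/n$. Since $q(5\epsilon+1/n)<1$, there is an outcome in which all of them hold for all $s$. Let $J_s$ consist of the elements of $S_s\setminus D$ that are not bad. These sets are nested and satisfy (ii) and (iii). Finally, $|J_s|\ge((1-\epsilon)^2-\epsilon)Y_s\ge(1-3\epsilon)N_s$.
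\end{proof}

\subsection{Rescaling the columns}

\begin{proof}[Proof of Theorem \ref{upper}]
We may assume that $A\ne0$ and $\|W^{-1}\|_F=1$. Then $p_i:=w_i^{-2}$ defines a probability vector. Write $\tau(N)=\sum_{j\ge N}\sigma_j(A)^2$.

Fix $\theta<\theta_1<\theta_2<K$. Let $N_1<\cdots<N_q$ be the distinct numbers of the form $\lfloor\theta_2^j\rfloor$, $j\ge0$, that do not exceed $\rank(A)$. Thus $q=O(\log n)$. Put
\[
x=\sqrt{2\log\theta_1\log n},\qquad R=ne^{-x},\qquad\gamma_s=\prod_{j\le s}\min\{1,R/N_j\},
\]
\[
\kappa_s=\gamma_sN_s,\qquad u_s=\delta^2\gamma_s\tau(N_s)/8.
\]
The sequences $\gamma_s\le1$ and $u_s$ are positive and nonincreasing, and
\begin{equation}\label{kappa}
\kappa_{s'}\le R\gamma_{s'-1}\le R\gamma_s\qquad(s'>s).
\end{equation}
Moreover,
\[
\log\frac1{\gamma_q}\le\sum_{l\ge0}\max\{0,\ x+\log2-l\log\theta_2\}=\frac{x^2}{2\log\theta_2}+O(x)=\Big(\frac{\log\theta_1}{\log\theta_2}+o(1)\Big)\log n.
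\]
Since $\theta_1<\theta_2$, $R=n^{1-o(1)}$ and $H=n^{o(1)}$, for large $n$ we get
\begin{equation}\label{room}
H\le R\gamma_s\qquad\text{for all }s.
\end{equation}

\emph{Step 1: the fixed point.} For $\rho\in[0,n]^m$ put
\[
B=A\diag(\sqrt{\rho_1},\ldots,\sqrt{\rho_m}),\qquad h_s(i)=a_i^T(BB^T+u_sI)^{-1}a_i.
\]
Then $\ell_{u_s}(i)=\rho_ih_s(i)$. Each $h_s(i)$ is continuous in $\rho$ and nondecreasing in $s$. Let $\psi$ equal $0$ on $[0,1]$ and $1$ on $[2,\infty)$, and be linear in between. As $\kappa_s\le n$, Brouwer's theorem gives a $\rho\in[0,n]^m$ with
\begin{equation}\label{fixed}
\rho_i=\max_{1\le s\le q}\ \kappa_s\,\psi\Big(\frac{\gamma_sh_s(i)}{p_i}\Big)\qquad(i\in[m]).
\end{equation}
Fix this $\rho$ and the corresponding $B$.

\emph{Step 2: $B$ satisfies \eqref{hyp}.} If $\rho_i<\kappa_s$, then \eqref{fixed} gives $\gamma_sh_s(i)<2p_i$. Treating these indices and the others separately, we obtain
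\begin{equation}\label{sumh}
\kappa_s\sum_ih_s(i)\le2N_s+d(u_s).
\end{equation}
Suppose that $\lambda_{N_s}(BB^T)<u_s/\delta$. Let $P$ be the orthogonal projection onto the span of the eigenvectors of $BB^T$ with indices $N_s,\ldots,n$. Then $P\preceq(2u_s/\delta)(BB^T+u_sI)^{-1}$. The range of $P$ has codimension $N_s-1$, so $\tr(PAA^T)\ge\tau(N_s)$. With \eqref{sumh} this gives
\[
\frac{8N_su_s}{\delta^2}=\kappa_s\tau(N_s)\le\frac{2u_s}\delta\big(2N_s+d(u_s)\big).
\]
Hence $d(u_s)\ge N_s/\delta$, and \eqref{hyp} holds. Let $J_s$ and $\xi_s$ be given by Proposition \ref{chain}.

\emph{Step 3: the least singular value on $J_s$.} Let $i\in J_s$. Since $J_s$ is independent, $\rho_i>0$. Let $s'$ attain the maximum in \eqref{fixed}.

If $s'\le s$, then $p_i<\gamma_{s'}h_{s'}(i)\le h_s(i)$. By (ii) and \eqref{room},
\[
p_i\rho_i\xi_s(i)\le\ell_{u_s}(i)\xi_s(i)\le H\le R\gamma_s.
\]
If $s'>s$, then $\rho_i\le\kappa_{s'}\le R\gamma_s$ by \eqref{kappa}, and (ii) gives
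\[
p_i\rho_i\xi_s(i)\le R\gamma_s\Gamma/\epsilon.
\]
This last bound therefore holds for every $i\in J_s$.

For $y$ supported on $J_s$ we have $AWy=Bz$, where $z$ is supported on $J_s$ and $z_i^2=y_i^2/(p_i\rho_i)$. So (iii) yields
\begin{equation}\label{level}
\sigma_{\min}(A_{J_s}W_{J_s})^2\ge\frac{\delta u_s}{16\log n}\cdot\frac{\epsilon}{R\gamma_s\Gamma}=\frac{\epsilon\delta^3}{128\,\Gamma\log n}\cdot\frac{e^x}n\,\tau(N_s).
\end{equation}

\emph{Step 4: the ordering.} List the elements of $J_1$, then those of $J_2\setminus J_1$, and so on, and put the remaining indices last.

Let $Kk\le r\le\rank(A)$. Take the least $j\ge0$ such that $N:=\lfloor\theta_2^j\rfloor>(k-1)/(1-3\epsilon)$. By minimality,
\[
N\le\frac{\theta_2k}{1-3\epsilon}\le(1-c)r
\]
for large $n$, where $c>0$ depends only on $K$ and $\theta_2$. Thus $N=N_s$ for some $s$. By (i) we have $|J_s|>k-1$, so $\cS_k\subseteq J_s$. Removing columns does not decrease $\sigma_{\min}$, and hence the lower bound \eqref{level} holds for $\cS_k$.

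Clearly $\tau(N)\ge\tau(r)$. By the Cauchy--Schwarz inequality,
\[
\tau(N)\ge\frac{(r-N+1)^2}{\sum_{i=N}^r\sigma_i(A)^{-2}}\ge\frac{c^2r^2}{\sum_{i=1}^r\sigma_i(A)^{-2}}\ge c^2\beta_{k,r}(A,W).
\]
The factor $c^2\epsilon\delta^3/(128\,\Gamma\log n)$ is $\exp(-O((\log\log n)^2))$. For large $n$ it is absorbed by replacing $\theta_1$ with $\theta$ in $e^x$. This proves the theorem.
\end{proof}

\section{A deterministic greedy ordering algorithm}\label{sec-alg}

At the cost of a larger exponent, an ordering can be computed efficiently. We use the Bischof--Stewart pivoting rule, which is analyzed for a fixed matrix with orthonormal rows in \cite{Da,Os}. The only change is that the number of rows grows with the step.

Normalize $\|W^{-1}\|_F=1$. Let $V$ contain the right singular vectors of $A$ as columns, in decreasing order of the singular values.

\medskip
\noindent\textbf{Algorithm 1.} The input is $A$, $W$ and $\theta>1$. Start with $\cS_0=\emptyset$. For $k=1,2,\ldots$, while $N_k:=\lceil\theta k\rceil\le\rank(A)$:
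\begin{enumerate}
\item[1.] Let $X$ consist of the first $N_k$ rows of $V^TW$. Put $\Phi_k(\cS)=1+\tr\big((X_\cS^TX_\cS)^{-1}\big)$, with the value $\infty$ if the matrix is singular.
\item[2.] Find $i\notin\cS_{k-1}$ minimizing $\Phi_k(\cS_{k-1}\cup\{i\})$, and set $\cS_k=\cS_{k-1}\cup\{i\}$.
\end{enumerate}

\begin{theorem}\label{alg}
Given the singular value decomposition of $A$, Algorithm $1$ uses $O(mn^3)$ arithmetic operations. For every $k$ with $\lceil\theta k\rceil\le\rank(A)$,
\[
\sigma_{\min}(A_{\cS_k}W_{\cS_k})^2\ge\frac{\sigma_{\lceil\theta k\rceil}(A)^2}{\|W^{-1}\|_F^2\,\big(1+(\theta-1)k\big)^{1/(\theta-1)}}.
\]
If $\theta<K$ and $r=\lceil Kk\rceil\le\rank(A)$, the right side is at least $c\,k^{-1-1/(\theta-1)}\beta_{k,r}(A,W)$, where $c>0$ depends only on $K$ and $\theta$.
\end{theorem}

By Theorem \ref{lower}, the exponent $1+1/(\theta-1)$ cannot be replaced by a number less than $1$, for any algorithm and any fixed $K$.

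\begin{proof}
Consider step $k$, and write $\cS=\cS_{k-1}$. By induction $X_\cS$ has independent columns. The columns $x_i$ of $X$ satisfy $\sum_ip_ix_ix_i^T=I$, where $p_i=w_i^{-2}$. Let $\Delta_i$ be the squared distance from $x_i$ to the range of $X_\cS$, and let $\dagger$ denote the pseudo-inverse. Block inversion gives
\[
\Phi_k(\cS\cup\{i\})=\Phi_k(\cS)+\frac{1+\|X_\cS^\dagger x_i\|^2}{\Delta_i}\qquad\text{if }\Delta_i>0.
\]
The averages of the numerator and denominator with respect to $p$ are $\Phi_k(\cS)$ and $N_k-k+1$. Adding rows to $X$ does not increase $\Phi$. With $\Phi_0(\emptyset)=1$, we conclude that
\[
\Phi_k(\cS_k)\le\Big(1+\frac1{1+(\theta-1)k}\Big)\Phi_{k-1}(\cS_{k-1}).
\]
Taking logarithms and comparing the sum with an integral gives $\Phi_k(\cS_k)\le(1+(\theta-1)k)^{1/(\theta-1)}$. The first bound follows because $\|AWy\|\ge\sigma_{N_k}(A)\|Xy\|$ and $\sigma_{\min}(X_{\cS_k})^2\ge1/\Phi_k(\cS_k)$.

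For the second bound, use $\beta_{k,r}(A,W)\le r^2\sigma_{N_k}(A)^2/(r-N_k+1)$ and $r-N_k+1\ge(K-\theta)k$.

There are at most $n$ steps. In each, one QR factorization of $X_\cS$ gives all the numerators and denominators in $O(mn^2)$ operations.
\end{proof}

\end{document}
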